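# Constrained Local Polynomial Regression by Empirical Likelihood: Sharp Error Bounds over All True Convex Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma (2011) uses empirical likelihood to impose bounds on a regression function and its first two derivatives, and finds the result first-order equivalent to the local quadratic estimator. This paper gives a limit theory that holds simultaneously for all closed convex restrictions satisfied by the true values. The restrictions may bind, and they may be chosen after seeing the data. We assume random sampling, a Lindeberg condition, and a bias at most of the order of the standard error. The normalized errors of all the constrained estimators then fill out, in the limit, an ellipsoid that has the unconstrained error as a diameter. Our main result concerns undersmoothed fits of degree $d\ge2$ with centered estimating functions. The probability that some true restriction leaves the error outside a given closed convex set is asymptotically at most $2^{d/2}$ times the same probability for the unconstrained estimator. This constant is optimal, and it equals two for the local quadratic fit. With fourth moments and further smoothness, the nominal error level of a uniform confidence band is inflated by no more than the same factor. We discuss the consequences for option price and state-price density estimation.

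**Key Words:** Shape Restrictions, Empirical Likelihood, Local Polynomial Regression, Simultaneous Inference, State-Price Density.

**JEL Classification Numbers:** C13, C14, C58.

## 1 Introduction

Economic theory seldom supplies a functional form, but it often supplies signs and bounds. In practice, the decision about which of these to impose is made with the data in view. A researcher inspects the unconstrained fit, sees where it misbehaves, and adds bounds, some of which are themselves computed from the sample. The reported estimate then rests on a restriction that is random and that binds or nearly binds. It is useful to know how much accuracy this practice can cost.

Shape restrictions have been combined with kernel smoothing by reweighting the observations (Hall and Huang, 2001; Du, Parmeter, and Racine, 2013), by correcting the data before smoothing (Aït-Sahalia and Duarte, 2003), and by constraining a local quadratic fit (Horowitz and Lee, 2017). Ma (2011) builds on empirical likelihood (EL; Owen, 1990; Qin and Lawless, 1994) to keep the local quadratic estimates of the level, slope, and curvature inside a box. The main result there, Theorem 2, says that the constrained and unconstrained estimators are first-order equivalent at an interior point when $nh^5\to\infty$ and $nh^7\to0$. Its proof treats the bounds as slack.

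When a restriction binds, the usual limit is the projection of a normal vector. See Chernoff (1954), Geyer (1994), and Andrews (1999), and for EL see El Barmi (1996), Moon and Schorfheide (2009), and Garg (2026). Whether the projection improves accuracy is a delicate matter. Rueda and Salvador (1995) obtain improvements for linear functions under one or two inequalities. Iwasa and Moritani (2002) show that, in two dimensions, projection does not lower the probability of any closed symmetric convex set of errors. In higher dimensions it can raise the risk (Shinozaki and Chang, 1999; Freyberger and Kappenberg, 2026). All of these results concern a restriction fixed in advance.

In this paper we treat all true convex restrictions at once. Theorem 1 approximates the constrained estimator by a projection, uniformly over the restrictions. It assumes a Lindeberg condition and a bias no larger in order than the standard error. It allows any degree $d\ge2$ and endpoints of the support, and it gives a necessary and sufficient condition for Ma's equivalence.

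Theorem 2 is the main result. With centered estimating functions and negligible bias, it shows that, uniformly over closed convex sets $A$,

$$
\Pr\{\text{constrained error}\notin A\text{ for some true convex restriction}\}\le 2^{d/2}\Pr\{\text{unconstrained error}\notin A\}+o(1).
$$

The constant cannot be lowered. The centering matters: with Ma's original estimating functions no finite constant works unless the regression function vanishes at the point. Under stronger regularity conditions, Theorem 3 gives a bound for confidence bands that is also simultaneous in the location.

Our comparison differs from those above in three respects. The restriction may depend on the data in any way, the set $A$ need not be symmetric, and the dimension is any number from three upward. Protecting against selection by simultaneity is the idea of Berk et al. (2013), who consider submodels of a linear regression. The approximation in Theorem 1 follows the standard quadratic expansion of EL. The step that is new, to our knowledge, is the sharp Gaussian inequality in Lemma 3. Its proof borrows the decomposition into nearest-point cells from work on unions of balls (Bollobás, 1968; Csikós, 1998).

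Section 2 defines the estimators and gives a deterministic approximation. Section 3 contains the asymptotic results, Section 4 turns to option prices, and Section 5 concludes. All proofs are in the Appendix.

## 2 Constrained Local Polynomial Regression by Empirical Likelihood

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed pairs of real variables, with $Y_i=m(X_i)+\varepsilon_i$ and $E(\varepsilon_i|X_i)=0$. Write $\sigma^2(\cdot)$ for the conditional variance and $f$ for the density of $X_i$.

### 2.1 The Local Polynomial Estimator

Fix a location $x$ and a degree $d\ge2$. The target is $\beta^*=(m_0,\dots,m_d)^\top$, where $m_j=m^{(j)}(x)/j!$. For a kernel $K$ and a bandwidth $h$, put

$$
u_i=\frac{X_i-x}{h},\quad K_i=K(u_i),\quad r(u)=(1,u,\dots,u^d)^\top,\quad r_i=r(u_i),\quad H=\mathrm{diag}(1,h,\dots,h^d).
$$

The unconstrained estimator $\widehat\beta$ is given by

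$$
H\widehat\beta=\frac1{nh}\sum_i w_iY_i,\qquad w_i=S_n^{-1}r_iK_i,\qquad S_n=\frac1{nh}\sum_i r_ir_i^\top K_i .
$$

### 2.2 Two Sets of Estimating Functions

We consider $U_i(\beta)=w_iY_i-D_iH\beta$ with one of two choices of $D_i$:

$$
\text{(M)}\quad D_i=\mathrm{diag}(w_{0i},\,w_{1i}u_i,\dots,w_{di}u_i^d),\qquad\qquad \text{(C)}\quad D_i=w_ir_i^\top .
$$

For $d=2$, (M) gives Ma's estimating functions up to the factor $\det S_n$, which has no effect on EL. Its $j$th equation subtracts only the $j$th monomial from $Y_i$. The centered choice (C) subtracts the whole polynomial, as in EL for linear models (Owen, 1991). In both cases $(nh)^{-1}\sum_iD_i=I$, so $\widehat\beta$ is the only solution of $\sum_iU_i(\beta)=0$.

### 2.3 Empirical Likelihood under a Convex Restriction

With $\inf\emptyset=\infty$, define

$$
l(\beta)=\inf\Big\{-\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iU_i(\beta)=0\Big\}.
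$$

For a closed convex set $B\subset\mathbb R^{d+1}$, let $\widetilde\beta_B$ minimize $l$ over $B$. Ma's estimator is the case of (M), $d=2$, and a box $B$. Our statements cover every minimizer. If $S_n$ is singular or there is no minimizer, take any point of $B$.

Let $\mathcal B$ be the class of *true restrictions*, that is, of closed convex sets containing $\beta^*$. Set

$$
Z_n=\sqrt{nh}\,H(\widehat\beta-\beta^*),\qquad \xi_n(B)=\sqrt{nh}\,H(\widetilde\beta_B-\beta^*),\qquad C_n(B)=\sqrt{nh}\,H(B-\beta^*).
$$

For positive definite $\Omega$, let $\Pi_C^\Omega z$ minimize $(z-\xi)^\top\Omega^{-1}(z-\xi)$ over $\xi\in C$. The following lemma involves no probability.

**Lemma 1** *Let $S_n$ be invertible. Put $g_i=(nh)^{-1/2}U_i(\beta^*)$, $M=1+|Z_n|$, and*

$$
\delta=\max_i|g_i|+\frac1{nh}\Big(\sum_i\|D_i\|^2\Big)^{1/2}+\Big\|\sum_ig_ig_i^\top-\Omega\Big\| .
$$

*There is a constant $c$, depending only on $d$ and on upper and lower bounds for the eigenvalues of $\Omega$, with the following property. If $\delta M^4\le1/c$, then $l$ attains its minimum on every $B\in\mathcal B$, and*

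$$
\sup_{B\in\mathcal B}\big|\xi_n(B)-\Pi^\Omega_{C_n(B)}Z_n\big|\le c\,\delta^{1/2}M^4 .
$$

## 3 Asymptotic Analysis of the Constrained Estimators

We first describe the whole family of constrained estimators and then bound its error probabilities. Probabilities of events that involve a supremum over $B$ are outer probabilities. Let $R(z)=m(z)-\sum_{j\le d}m_j(z-x)^j$, and let $\bar R(h)$ be the supremum of $|R(z)|$ over points of the support within $h$ of $x$.

**Assumption 1** *$K$ is a bounded, even probability density that vanishes outside $[-1,1]$.*

**Assumption 2** *The support of $X_i$ is an interval containing $x$, possibly as an endpoint. Relative to the support, $f$ and $\sigma$ are continuous and positive at $x$, and $m$ is $d$ times differentiable at $x$.*

**Assumption 3** *$h\to0$, $nh\to\infty$, and $\sqrt{nh}\,\bar R(h)=O(1)$. For every $\epsilon>0$,*

$$
h^{-1}E\big[\varepsilon_1^2\,1\{|\varepsilon_1|>\epsilon\sqrt{nh},\ |X_1-x|\le h\}\big]\to0 .
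$$

**Remark 1** For $d=2$ and bounded $m^{(3)}$, Assumption 3 permits $nh^7=O(1)$ and does not require $nh^5\to\infty$. Its last part is the Lindeberg condition for $\widehat\beta$ itself. This holds if a conditional moment of some order $s>2$ is bounded near $x$. It also follows from Ma's conditions $E|Y_i|^s<\infty$ and $nh^5\to\infty$ when $s\ge5/2$.

Let $\mathcal U$ be $[-1,1]$, $[0,1]$, or $[-1,0]$ according as $x$ is an interior point, a left endpoint, or a right endpoint. Define

$$
S=\int_{\mathcal U}rr^\top K,\qquad S^*=\int_{\mathcal U}rr^\top K^2,\qquad \Sigma=\frac{\sigma^2(x)}{f(x)}S^{-1}S^*S^{-1},
$$

$$
b_n=\sqrt{nh}\,S^{-1}\int_{\mathcal U}r(u)K(u)R(x+hu)\,du .
$$

With $Q=\mathrm{diag}(0,1,\dots,1)$, from now on let

$$
\Omega=\Sigma\ \text{ under (C)},\qquad\qquad \Omega=\Sigma+\frac{m(x)^2}{\sigma^2(x)}Q\Sigma Q\ \text{ under (M)}. \tag{1}
$$

**Lemma 2** *Under Assumptions 1–3, $b_n=O(1)$, $Z_n-b_n$ converges in distribution to $Z\sim N(0,\Sigma)$, and the quantity $\delta$ of Lemma 1 is $o_p(1)$.*

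Write

$$
\mathcal E_\Omega(z)=\{\xi:\ \xi^\top\Omega^{-1}(z-\xi)\ge0\}
$$

for the closed ball, in the metric $\Omega^{-1}$, that has the segment from $0$ to $z$ as a diameter.

**Theorem 1** *Let Assumptions 1–3 hold, with either (M) or (C).*

*(i) $\sup_{B\in\mathcal B}|\xi_n(B)-\Pi^\Omega_{C_n(B)}Z_n|=o_p(1)$.*

*(ii) The Hausdorff distance between $\{\xi_n(B):B\in\mathcal B\}$ and $\mathcal E_\Omega(Z_n)$ is $o_p(1)$.*

*(iii) For nonrandom $B_n\in\mathcal B$, we have $\xi_n(B_n)-Z_n=o_p(1)$ if and only if the distance from $0$ to the complement of $C_n(B_n)$ tends to infinity. In that case $\widetilde\beta_{B_n}=\widehat\beta$ with probability tending to one.*

**Remark 2** For a box with bounds $\underline b_j$ and $\overline b_j$, the condition in (iii) reads

$$
\sqrt{nh^{1+2j}}\,\min\{m_j-\underline b_j,\ \overline b_j-m_j\}\to\infty\quad\text{for every } j .
$$

With $d=2$, fixed strict bounds, and $nh^5\to\infty$, this recovers Ma's Theorem 2. If any bound is attained, the equivalence asserted there fails.

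By part (ii), the accuracy of all constrained estimators at once is a question about one random ellipsoid. The next lemma answers it. We abbreviate $\mathcal E_I$ to $\mathcal E$.

**Lemma 3** *Let $G\sim N(0,I_k)$ with $k\ge3$. For every closed convex set $A\subset\mathbb R^k$,*

$$
\Pr\{\mathcal E(G)\not\subset A\}\le2^{(k-1)/2}\Pr\{G\notin A\}.
$$

**Theorem 2** *Let Assumptions 1–3 hold, and use (C) in parts (i)–(iii).*

*(i) Uniformly over closed convex sets $A\subset\mathbb R^{d+1}$,*

$$
\Pr\{\xi_n(B)\notin A+\mathcal E_\Sigma(b_n)\text{ for some }B\in\mathcal B\}\le2^{d/2}\Pr\{Z\notin A\}+o(1). \tag{2}
$$

*If $b_n\to0$, then with the same uniformity,*

$$
\Pr\{\xi_n(B)\notin A\text{ for some }B\in\mathcal B\}\le2^{d/2}\Pr\{Z_n\notin A\}+o(1). \tag{3}
$$

*(ii) If $B$ ranges only over true restrictions on three prespecified coordinates of $\beta$, then (2) and (3) hold with the constant $2$, whatever the degree.*

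*(iii) Let $b_n\to0$. The constant in (3) cannot be lowered, even for symmetric slabs $A=\{|a^\top\xi|\le t\}$. For $d=2$ and any $a\ne0$,*

$$
\sup_{B\in\mathcal B}\frac{a^\top\xi_n(B)}{(a^\top\Sigma a)^{1/2}}\ \longrightarrow\ |N(0,1)|\quad\text{in distribution},
$$

*so (3) is an asymptotic equality for every closed half-space that contains the origin.*

*(iv) Under (M), if $m(x)\ne0$ and $b_n\to0$, then (3) is false for every finite constant.*

**Remark 3** Inequality (3) covers any data-dependent restriction that is true with probability tending to one. It also covers minimizers over sets that are merely star-shaped about $\beta^*$, because such a point minimizes $l$ over the segment joining it to $\beta^*$. Taking $A$ to be a sublevel set, it bounds the tail probabilities of any continuous quasi-convex loss.

**Remark 4** Let $d=2$ and $b_n\to0$, and use (C). An interval of $2.25$ standard errors on either side of $a^\top\widetilde\beta_B$ has asymptotic coverage at least 95%, however the true restriction was selected. The familiar fact that a projection shortens the error vector gives only Scheffé's value $2.80$. By (ii), undersmoothing can be avoided: fit a local cubic and restrict its first three coefficients. Then $b_n\to0$ whenever $m^{(3)}$ is continuous and $nh^7=O(1)$.

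We now let the location vary, and write $\mathcal B(x)$, $\Sigma(x)$, and $\xi_n(x,B)$.

**Assumption 4** *$\mathcal I$ is a compact interval of length $\ell>0$. On a neighborhood of $\mathcal I$, $f$ and $\sigma$ are positive and Lipschitz, and $E(\varepsilon_i^4|X_i)$ and $m^{(d+1)}$ are bounded. $K$ is Lipschitz on $\mathbb R$, and $h\asymp n^{-\gamma}$ with $1/(2d+3)<\gamma<1/2$.*

Let $\bar w=S^{-1}rK$ be the vector of equivalent kernels for $\mathcal U=[-1,1]$, and let $V=\int\bar w\bar w^\top$. Define

$$
\Lambda_j=\frac{\int(\bar w_j')^2}{V_{jj}},\qquad
\rho_j=\frac{(\int\bar w\bar w_j')^\top V^{-1}(\int\bar w\bar w_j')}{\int(\bar w_j')^2},\qquad
\theta_j=2^{d/2}\sqrt{1-\rho_j/2}.
$$

Bessel's inequality gives $0\le\rho_j\le1$, so $\theta_j\le2^{d/2}$.

**Theorem 3** *Let Assumptions 1 and 4 hold and use (C). Fix $j\in\{0,\dots,d\}$ and $\alpha\in(0,1)$, and let $c_n>0$ solve $\ell\sqrt{\Lambda_j}\,e^{-c_n^2/2}=\pi h\alpha$. Then*

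$$
\limsup_{n\to\infty}\ \Pr\Big\{\sup_{x\in\mathcal I}\ \sup_{B\in\mathcal B(x)}\frac{|\xi_{nj}(x,B)|}{\Sigma_{jj}(x)^{1/2}}>c_n\Big\}\le\theta_j\alpha .
$$

**Remark 5** The number $c_n$ is the usual upcrossing critical value for an unconstrained band of nominal error level $\alpha$ (Rice, 1945; Knafl, Sacks, and Ylvisaker, 1985). Adding $2\log\theta_j$ to $c_n^2$ therefore protects against every true convex restriction at every location. We do not prove that $\theta_j$ is optimal.

## 4 Application: Option Prices and State-Price Densities

### 4.1 No-Arbitrage Restrictions

Let $m(x)$ be the price of a European call with strike $x>0$. Let $\kappa$ be the discount factor, $f^*$ the state-price density, and $F=\kappa\int_0^\infty sf^*(s)\,ds$. Then $m(x)=\kappa\int(s-x)_+f^*(s)\,ds$ and $f^*(x)=2m_2/\kappa$. Ma imposes the box

$$
(F-\kappa x)_+\le m_0\le F,\qquad-\kappa\le m_1\le0,\qquad m_2\ge0 .
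$$

Theory also implies restrictions that link the coordinates, for example

$$
m_0-xm_1=\kappa\int_x^\infty sf^*(s)\,ds\le F .
$$

Under the conditions of Theorem 2, with (C), $d=2$, and $b_n\to0$, any subset of these restrictions may be selected after inspecting the fit. Asymptotically, the selection at most doubles the probability that the errors in price, slope, and density fall outside a given closed convex set. Bounds computed from the data are covered as long as they contain the true values with probability tending to one.

For the Epanechnikov kernel and $d=2$, $\bar w_2$ is proportional to $1-6u^2+5u^4$ on $[-1,1]$. Direct integration gives $\rho_2=3/10$. The factor in Theorem 3 for a state-price density band is thus $\theta_2=2\sqrt{17/20}<1.85$.

### 4.2 The Original Estimator under Box Restrictions

Despite Theorem 2(iv), a guarantee for each separate curve survives in Ma's own setting.

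**Proposition 1** *Let Assumptions 1–3 hold with $d=2$, $x$ interior, and $b_n\to0$. Use either (M) or (C). For $j=0,1,2$ and $t>0$,*

$$
\limsup_{n\to\infty}\Pr\Big\{\sup_{\text{boxes }B\in\mathcal B}|\xi_{nj}(B)|>t\Big\}\le2\Pr\{|Z_j|>t\}.
$$

*For a single nonrandom sequence of boxes in $\mathcal B$, the factor $2$ can be removed.*

**Remark 6** The proof also measures the gain across curves that Ma observed in simulations. Suppose that the only restriction is convexity and that $m_2=0$. For the Epanechnikov kernel, the squared correlation of $Z_0$ and $Z_2$ is $4/7$. By (A.5) below, the limit law of the price error has second moment

$$
\Big\{\frac57+\frac27(1-\eta)^2\Big\}\Sigma_{00},
$$

where $\eta=1$ under (C) and $\eta=\sigma^2(x)/\{\sigma^2(x)+m(x)^2\}$ under (M). When the noise is small relative to the price, (M) gives up nearly all of this gain.

## 5 Conclusions

Constrained and unconstrained local polynomial estimators are first-order equivalent only when the restrictions are asymptotically slack. In place of that equivalence we have obtained a sharp comparison that covers every true convex restriction at once. With centered estimating functions and negligible bias, the asymptotic probability that the local quadratic error leaves a closed convex set can double, but it cannot more than double.

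The results are asymptotic and say nothing about false restrictions. For a fixed restriction and a symmetric convex set of errors, a smaller constant may hold, and we have not determined it. The optimality of the constant for bands and the finite-sample performance of the centered estimator also remain to be studied.

## Appendix A: Proofs

### Proof of Lemma 1

Regard $l$ as a function of $\xi=\sqrt{nh}H(\beta-\beta^*)$. Put $z=Z_n$, $\bar D_i=D_i/(nh)$, and $g_i(\xi)=g_i-\bar D_i\xi$, so that $\sum_ig_i(\xi)=z-\xi$. Let $\varphi(v)=v-1-\log v$. If $v_i=tnp_i$ with $\sum_ip_i=1$, then $\sum_i\varphi(v_i)=n\varphi(t)-\sum_i\log(np_i)$. Hence

$$
l(\xi)=\inf\Big\{\sum_i\varphi(v_i):\ v_i>0,\ \sum_iv_ig_i(\xi)=0\Big\}.
$$

Let $q(\xi)=(z-\xi)^\top\Omega^{-1}(z-\xi)$. We may assume $\delta\le1$, so that $\sum_i|g_i|^2$ is bounded by a constant.

*Step 1: quadratic approximation.* Fix $N\ge1$ and let $|\xi|\le NM^2$. In this step $\delta M^4$ is small enough, depending on $N$, and $c_N$ denotes constants that may also depend on $N$. Let $\Omega_\xi=\sum_ig_i(\xi)g_i(\xi)^\top$. The Cauchy–Schwarz inequality gives

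$$
\max_i|g_i(\xi)|+\|\Omega_\xi-\Omega\|\le c_N\delta M^2 .
$$

Put $\lambda=\Omega_\xi^{-1}(z-\xi)$ and $s_i=\lambda^\top g_i(\xi)$. Then $e=\max_i|s_i|\le c_N\delta M^4\le1/2$, and

$$
\sum_is_i=\sum_is_i^2=(z-\xi)^\top\Omega_\xi^{-1}(z-\xi)=:\bar q .
$$

The weights $v_i=1-s_i$ are feasible, so $l(\xi)\le\sum_i\varphi(1-s_i)$. For any feasible weights, summing the inequality $\varphi(v_i)+s_iv_i\ge\log(1+s_i)$ gives $l(\xi)\ge\sum_i\{s_i-\varphi(1+s_i)\}$. Since $\varphi(1\pm s_i)\le(1+2e)s_i^2/2$, we obtain $|2l(\xi)-\bar q|\le2e\bar q$. Therefore

$$
|2l(\xi)-q(\xi)|\le c_N\delta M^4q(\xi)\le c_N\delta M^8 . \tag{A.1}
$$

*Step 2: localization.* By (A.1) with $N=1$, we have $l(0)<L:=c_0M^2$ for a constant $c_0$. Consider any feasible pair $(v,\xi)$ with $\sum_i\varphi(v_i)\le L$. The inequality $\varphi(v)\ge(v-1)^2/(2\max\{1,v\})$ gives first $v_i\le2L+2$ and then $\sum_i(v_i-1)^2\le(2L+2)^2$. Feasibility means that

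$$
\xi=z+\sum_i(v_i-1)g_i-\sum_i(v_i-1)\bar D_i\xi ,
$$

so

$$
|\xi|\le|z|+(2L+2)\Big\{\Big(\sum_i|g_i|^2\Big)^{1/2}+\delta|\xi|\Big\}.
$$

For small $\delta M^2$ it follows that $|\xi|\le N_0M^2$, with $N_0$ a constant. Let $C=C_n(B)$, which contains $0$. The pairs under consideration with $\xi\in C$ form a nonempty compact set. Thus $l$ attains its minimum on $C$, and every minimizer $\widetilde\xi$ satisfies $|\widetilde\xi|\le N_0M^2$.

*Step 3: comparison.* Put $\xi^\circ=\Pi_C^\Omega z$. Since $0\in C$, we can enlarge $N_0$ so that $|\xi^\circ|\le N_0M^2$. Convexity of $C$, the inequality $l(\widetilde\xi)\le l(\xi^\circ)$, and (A.1) give

$$
(\widetilde\xi-\xi^\circ)^\top\Omega^{-1}(\widetilde\xi-\xi^\circ)\le q(\widetilde\xi)-q(\xi^\circ)\le2c_{N_0}\delta M^8 .
$$

No constant depends on $B$. ∎

### Proof of Lemma 2

For bounded $\chi$ vanishing outside $[-1,1]$, Chebyshev's inequality gives

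$$
\frac1{nh}\sum_i\chi(u_i)=f(x)\int_{\mathcal U}\chi+o_p(1),\qquad\frac1{nh}\sum_i\chi(u_i)\varepsilon_i=o_p(1). \tag{A.2}
$$

Hence $S_n=f(x)S+o_p(1)$, where $S$ is positive definite. Also $\max_i|w_i|=O_p(1)$ and $\sum_i\|D_i\|^2=O_p(nh)$.

The vectors $y_i=(nh)^{-1/2}r_iK_i\varepsilon_i$ are independent and centered. Their total covariance tends to $\sigma^2(x)f(x)S^*$, and they satisfy Lindeberg's condition. So their sum is asymptotically normal and $\max_i|y_i|=o_p(1)$. Truncation at an arbitrarily small level, followed by Chebyshev's inequality, gives $\sum_iy_iy_i^\top=\sigma^2(x)f(x)S^*+o_p(1)$.

Now

$$
Z_n=S_n^{-1}\Big\{\sum_iy_i+(nh)^{-1/2}\sum_ir_iK_iR(X_i)\Big\}.
$$

Assumption 3 gives $b_n=O(1)$. The second sum in braces has mean $f(x)Sb_n+o(1)$ and variance $O(\bar R(h)^2)=o(1)$. This proves the normal limit.

Finally, $m(X_i)=m(x)+o(1)$ and $R(X_i)=o(1)$ uniformly on the window. Therefore

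$$
\sqrt{nh}\,g_i=w_i\varepsilon_i+e_i\ \text{ under (C)},\qquad\sqrt{nh}\,g_i=w_i\varepsilon_i+m(x)Qw_i+e_i\ \text{ under (M)},
$$

with $|e_i|\le o(1)|w_i|$ uniformly in $i$. Thus $\max_i|g_i|=o_p(1)$. By (A.2), $(nh)^{-1}\sum_iw_iw_i^\top=\Sigma/\sigma^2(x)+o_p(1)$ and $(nh)^{-1}\sum_iw_iw_i^\top\varepsilon_i=o_p(1)$. The terms in $e_i$ are negligible by the Cauchy–Schwarz inequality. Hence $\sum_ig_ig_i^\top=\Omega+o_p(1)$. ∎

### Proof of Theorem 1

Part (i) follows from Lemmas 1 and 2.

For (ii), note that $C_n(B)$ ranges over all closed convex sets $C$ containing $0$. The point $\xi=\Pi_C^\Omega z$ satisfies $(z-\xi)^\top\Omega^{-1}(y-\xi)\le0$ for all $y\in C$. Taking $y=0$ shows that $\xi\in\mathcal E_\Omega(z)$. Conversely, if $\xi\in\mathcal E_\Omega(z)$, then $C=\{y:(z-\xi)^\top\Omega^{-1}(y-\xi)\le0\}$ contains $0$ and has $\Pi_C^\Omega z=\xi$. So the set of all projections is exactly $\mathcal E_\Omega(z)$, and (ii) follows from (i).

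For (iii), suppose the distance diverges. Then $Z_n\in C_n(B_n)$ with probability tending to one. Since $l\ge0$ vanishes only at $\widehat\beta$, we have $\widetilde\beta_{B_n}=\widehat\beta$ on this event.

If instead the distance stays below some $N$ along a subsequence, separation gives unit vectors $a_n$ with $C_n(B_n)\subset\{\xi:a_n^\top\xi\le N\}$. Then $|\xi_n(B_n)-Z_n|\ge a_n^\top Z_n-N$. By Lemma 2, this exceeds one with probability bounded away from zero. ∎

### Proof of Lemma 3

If $0\notin A$, then $A$ lies in a half-space through the origin. So $\Pr\{G\notin A\}\ge1/2$, and there is nothing to prove. The case $A=\mathbb R^k$ is also trivial. Otherwise $A$ is a countable intersection of half-spaces $\{y:a_i^\top y\le t_i\}$ with $|a_i|=1$ and $t_i\ge0$. By monotone convergence it suffices to treat a finite intersection.

Condition on $|G|$ and rescale the $t_i$. We may then replace $G$ by a vector $U$ that is uniform on the unit sphere. The maximum of $a_i^\top y$ over $\mathcal E(U)$ is $(1+a_i^\top U)/2$. Hence

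$$
\begin{aligned}
U\notin A&\iff1-a_i^\top U<1-t_i\ \text{ for some } i,\\
\mathcal E(U)\not\subset A&\iff1-a_i^\top U<2(1-t_i)\ \text{ for some } i .
\end{aligned}
$$

Indices with $t_i\ge1$ play no part and are discarded. Let $\Gamma_i=\{u:1-a_i^\top u<2(1-t_i)\}$. This is an open cap with center $a_i$ and some angular radius $\psi_i\in(0,\pi]$.

Assign each $u\in\bigcup_j\Gamma_j$ to the smallest index that minimizes $\angle(u,a_j)-\psi_j$, and let $W_i$ be the set of points assigned to $i$. The sets $W_i$ partition $\bigcup_j\Gamma_j$. Also $W_i\subset\Gamma_i$, because the minimum is negative.

Each $W_i$ is star-shaped about $a_i$. Indeed, move $u\in W_i$ a distance $s$ along the shortest arc toward $a_i$. Its angle with $a_i$ falls by exactly $s$, while its angle with any other $a_j$ falls by at most $s$. The assignment is therefore unchanged.

Let $\tau_i$ move each point along this arc so as to halve $1-a_i^\top u$. It follows that

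$$
\tau_i(W_i)\subset W_i\setminus A .
$$

The variable $1-a_i^\top U$ is independent of the direction of the arc from $a_i$ to $U$. Its density $\nu$ on $(0,2)$ is proportional to $\{s(2-s)\}^{(k-3)/2}$. Since $k\ge3$,

$$
\tfrac12\nu(s/2)=2^{-(k-1)/2}\Big(\frac{2-s/2}{2-s}\Big)^{(k-3)/2}\nu(s)\ge2^{-(k-1)/2}\nu(s).
$$

A change of variable along each arc gives

$$
\Pr\{U\in W_i\setminus A\}\ge\Pr\{U\in\tau_i(W_i)\}\ge2^{-(k-1)/2}\Pr\{U\in W_i\}.
$$

Summing over the disjoint sets $W_i$ completes the proof. ∎

### Proof of Theorem 2

Multiply all normalized vectors and sets by $\Sigma^{-1/2}$, so that $Z$ becomes $G\sim N(0,I_{d+1})$. We use two facts from Bhattacharya and Ranga Rao (1976, Sections 2 and 3). First, convergence in distribution to $G$ is uniform over convex Borel sets. Second, the probability that $G$ lies within $\epsilon$ of the boundary of a convex set is at most $c_d\epsilon$.

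*Parts (i) and (ii).* For (i), let $\mathcal F(z)=\mathcal E(z)$ and $c^*=2^{d/2}$. In (ii), all the sets $C_n(B)$ are invariant under translation by one fixed subspace of codimension three. Write $z=(z',z'')$, with $z''$ in that subspace and $z'$ orthogonal to it. Every projection then lies in $\mathcal F(z)=\mathcal E(z')\times\{z''\}\subset\mathcal E(z)$, and we put $c^*=2$. In both cases

$$
\Pr\{\mathcal F(G)\not\subset A\}\le c^*\Pr\{G\notin A\}.
$$

For (i) this is Lemma 3. For (ii), condition on $G''$ and apply Lemma 3 to the three-dimensional section of $A$.

The support function of $\mathcal E(z)$ in direction $a$ is $(a^\top z+|a||z|)/2$, which is sublinear in $z$. The support function of $\mathcal F(z)$ is likewise sublinear in $z$. Consequently $\mathcal F(Z_n)\subset\mathcal F(Z_n-b_n)+\mathcal E(b_n)$, and the set $\{z:\mathcal F(z)\subset A\}$ is closed and convex.

Fix $\epsilon>0$. Let $A_\epsilon$ be the closed convex set of points whose closed $\epsilon$-ball lies in $A$. By Theorem 1, with probability tending to one, every $\xi_n(B)$ under consideration is within $\epsilon$ of $\mathcal F(Z_n)$. So, uniformly in $A$, the left side of (2) is at most

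$$
\begin{aligned}
\Pr\{\mathcal F(Z_n-b_n)\not\subset A_\epsilon\}+o(1)&=\Pr\{\mathcal F(G)\not\subset A_\epsilon\}+o(1)\\
&\le c^*\big[\Pr\{G\notin A\}+c_d\epsilon\big]+o(1).
\end{aligned}
$$

Letting $\epsilon\to0$ proves (2). If $b_n\to0$, the same argument applies with $Z_n$ in place of $Z_n-b_n$ and with no enlargement of $A$. Since then $\Pr\{Z_n\notin A\}-\Pr\{G\notin A\}\to0$ uniformly, (3) follows.

*Part (iii).* Let $a$ be a unit vector. By Theorem 1(ii), the suprema of $\pm a^\top\xi_n(B)$ converge jointly in distribution to $T_{\pm a}(G)$, where $T_a(z)=(|z|+a^\top z)/2$.

For $d=2$, Archimedes' theorem says that $a^\top G/|G|$ is uniform on $[-1,1]$. Thus $T_a(G)/|G|$ and $|a^\top G|/|G|$ are both uniform on $[0,1]$ and independent of $|G|$. This gives the half-normal limit.

For general $d$, write $G=G_1a+y$ with $y\perp a$. For $y\ne0$ and $v>0$, the equation $T_a(G)=v$ is equivalent to $G_1=v-|y|^2/(4v)$. Hence $(T_a(G),y)$ has density

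$$
2^{d/2}\phi(v)\Big(1+\frac{|y|^2}{4v^2}\Big)\exp\Big(-\frac{|y|^4}{32v^2}\Big)\phi_*(y),\qquad v>0, \tag{A.3}
$$

where $\phi$ and $\phi_*$ are the densities of $N(0,1)$ and $N(0,2I_d)$. By dominated convergence, the density of $T_a(G)$ is asymptotic to $2^{d/2}\phi(v)$ as $v\to\infty$.

The events $T_a(G)>t$ and $T_{-a}(G)>t$ can occur together only if $|G|>2t$, which has probability $o(\Pr\{G_1>t\})$. Therefore

$$
\frac{\Pr\{\max(T_a(G),T_{-a}(G))>t\}}{\Pr\{|G_1|>t\}}\to2^{d/2}\qquad\text{as } t\to\infty .
$$

So no smaller constant works for all slabs.

*Part (iv).* By (1), in the original coordinates $\Omega_{00}=\Sigma_{00}$ and $\Omega_{11}>\Sigma_{11}$. After standardization, $\Omega$ is therefore not a multiple of $I$. Choose a unit vector $a$ that is not an eigenvector of $\Omega$. Then $q_1=a^\top\Omega a$ and $q_2=a^\top\Omega^{-1}a$ satisfy $q_1q_2>1$. By Theorem 1(ii), $\sup_Ba^\top\xi_n(B)$ converges in distribution to

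$$
\tfrac12\big\{a^\top G+(q_1G^\top\Omega^{-1}G)^{1/2}\big\}.
$$

By the Cauchy–Schwarz inequality this is at least $v^\top G$, where $v=\{a+(q_1/q_2)^{1/2}\Omega^{-1}a\}/2$. Since $|v|\ge v^\top a=(1+\sqrt{q_1q_2})/2>1$, the ratio $\Pr\{v^\top G>t\}/\Pr\{a^\top G>t\}$ is unbounded in $t$. ∎

### Proof of Theorem 3

Call a term *negligible* if it is $O_p(n^{-c})$ for some $c>0$, uniformly in $x\in\mathcal I$.

*Step 1: Gaussian approximation.* Let $[z_0,z_1]$ be a compact neighborhood of $\mathcal I$ on which Assumption 4 holds. Write $\sum_{(z)}$ for a sum over those $i$ with $z_0\le X_i\le z$, and put $\Psi(z)=\int_{z_0}^z\sigma^2f$. Uniformly in $z\in[z_0,z_1]$,

$$
\sum\nolimits_{(z)}1-n\int_{z_0}^zf,\qquad\sum\nolimits_{(z)}\sigma^2(X_i)-n\Psi(z),\qquad\sum\nolimits_{(z)}\varepsilon_i^2-n\Psi(z)
$$

are all $O_p(\sqrt n)$. The first bound is the usual one for the empirical distribution function. The second follows from it by integration by parts. The third follows from the second and Kolmogorov's inequality, applied conditionally on the ordered design.

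Still conditionally on the design, apply Skorokhod's embedding (Hall and Heyde, 1980, Appendix I). It represents the partial sums of independent centered variables $\varepsilon_i$ as a Brownian motion $W$ stopped at times whose increments have means $E\varepsilon_i^2$ and second moments at most a constant times $E\varepsilon_i^4$. By Kolmogorov's inequality these times equal $n\Psi(z)+O_p(\sqrt n)$ uniformly. The modulus of continuity of $W$ then gives

$$
\sum\nolimits_{(z)}\varepsilon_i=W(n\Psi(z))+O_p(n^{1/4}\sqrt{\log n}).
$$

We can write $W(n\Psi(z))=\sqrt n\int_{z_0}^z\sigma\sqrt f\,dW_1$ for a Brownian motion $W_1$.

The functions $rK$, $rr^\top K$, and $rr^\top K^2$ are Lipschitz and vanish outside $[-1,1]$. Integration by parts therefore gives, uniformly in $x$,

$$
S_n=f(x)S+O_p\big((nh^2)^{-1/2}+h\big),
$$

$$
\frac1{nh}\sum_ir_ir_i^\top K_i^2\varepsilon_i^2=\sigma^2(x)f(x)S^*+O_p\big((nh^2)^{-1/2}+h\big),
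$$

$$
\frac1{\sqrt{nh}}\sum_ir_iK_i\varepsilon_i=\frac1{\sqrt h}\int(rK)\Big(\frac{z-x}h\Big)(\sigma\sqrt f)(z)\,dW_1(z)+O_p\big((nh^2)^{-1/4}\sqrt{\log n}\big).
$$

Integrate by parts once more, using $W_1(z)-W_1(x)=O_p(\sqrt{h\log n})$ uniformly for $|z-x|\le h$. This shows that the Gaussian term is $O_p(\sqrt{\log n})$, and that replacing $(\sigma\sqrt f)(z)$ by $(\sigma\sqrt f)(x)$ changes it by $O_p(h\sqrt{\log n})$.

The Taylor remainder is $O(h^{d+1})$ and contributes $O_p(\sqrt{nh^{2d+3}})$ to $Z_n$. The largest $|\varepsilon_i|$ with $X_i\in[z_0,z_1]$ is $O_p(n^{1/4})$. By the choice of $\gamma$, the quantity $\delta$ of Lemma 1 is therefore negligible, $\sup_x|Z_n(x)|=O_p(\sqrt{\log n})$, and

$$
\Sigma(x)^{-1/2}Z_n(x)=G(x/h)+\text{negligible},\qquad G(s)=V^{-1/2}\int\bar w(u-s)\,dW_2(u).
$$

Here $W_2$ is a rescaling of $W_1$. The process $G$ is stationary, with $G(s)\sim N(0,I_{d+1})$.

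Let $a=V^{1/2}e_j/\sqrt{V_{jj}}$, where $e_j$ is the $j$th coordinate vector. Apply Lemma 1 at each $x$. The supremum in the theorem is then at most

$$
\sup_{s\in\mathcal I/h}\max\{T_a(G(s)),T_{-a}(G(s))\}+\text{negligible}.
$$

*Step 2: upcrossings.* Since $\bar w$ is Lipschitz, $G$ has absolutely continuous paths with derivative $\dot G(s)=-V^{-1/2}\int\bar w'(u-s)\,dW_2(u)$. Integration by parts shows that $J=E[\dot G(s)G(s)^\top]$ is antisymmetric. At a fixed $s$ write $\dot G=JG+\zeta$, where $\zeta$ is centered normal and independent of $G$. Put $\omega=J^\top a$. Then

$$
\omega\perp a,\qquad|\omega|^2=\rho_j\Lambda_j,\qquad\mathrm{Var}(a^\top\zeta)=(1-\rho_j)\Lambda_j .
$$

Let $T(s)=T_a(G(s))$. Where $G\ne0$, antisymmetry gives

$$
\dot T=\tfrac12\omega^\top G+\tfrac12(a+G/|G|)^\top\zeta .
$$

Let $\mu(v)$ be the density of $T(0)$ at $v$ multiplied by $E\{\dot T(0)_+\mid T(0)=v\}$. In the coordinates of (A.3), $\omega^\top G=\omega^\top y$ and $|\dot T|\le|\omega||y|+|\zeta|$. Moreover $G/|G|\to a$ as $v\to\infty$ with $y$ fixed. When $y\sim N(0,2I_d)$, the variable $\omega^\top y/2+a^\top\zeta$ is centered normal with variance $\Lambda_j(1-\rho_j/2)$. Dominated convergence in (A.3) gives

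$$
\mu(v)=\{1+o(1)\}\,\frac{\theta_j\sqrt{\Lambda_j}}{2\pi}\,e^{-v^2/2}\qquad\text{as } v\to\infty. \tag{A.4}
$$

If $T$ starts at or below $t>0$ and later exceeds $t+\epsilon$, then $\int\dot T_+1\{t<T<t+\epsilon\}\,ds\ge\epsilon$. By Markov's inequality and stationarity,

$$
\Pr\Big\{\sup_{\mathcal I/h}T>t+\epsilon\Big\}\le\Pr\{T(0)>t\}+\frac{\ell}{h\epsilon}\int_t^{t+\epsilon}\mu(v)\,dv .
$$

Take $\epsilon=c_n^{-2}$ and $t=c_n-2\epsilon$. By (A.4) and the definition of $c_n$, the right side tends to $\theta_j\alpha/2$. The same holds for $-a$. Since $c_n\asymp\sqrt{\log n}$, negligible terms are $o_p(\epsilon)$, and the theorem follows. ∎

### Proof of Proposition 1

Projections are Lipschitz uniformly in $C$, and the asserted bounds are continuous in $t$. By Theorem 1(i) and Lemma 2, it therefore suffices to prove the bounds for $\xi=\Pi_C^\Omega Z$, where $C$ is a box containing $0$.

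Let $[\cdot]_j$ denote truncation to the $j$th side of $C$. Since $K$ is even, the entries $(0,1)$ and $(1,2)$ of $\Sigma$ and $\Omega$ vanish. Hence $\xi_1=[Z_1]_1$, and $|\xi_1|\le|Z_1|$.

Now let $\{j,k\}=\{0,2\}$. Minimizing the criterion over $\xi_k$ leaves a strictly convex function of $\xi_j$. Its constrained minimizer is the truncation of its free minimizer, so

$$
\xi_j=\Big[Z_j-\frac{\Omega_{jk}}{\Omega_{kk}}\big(Z_k-[Z_k]_k\big)\Big]_j . \tag{A.5}
$$

Write $Z_j=cZ_k+W$, where $c=\Sigma_{jk}/\Sigma_{kk}$ and $W$ is independent of $Z_k$. By (1), $\Omega_{jk}/\Omega_{kk}$ equals $c$ times a number in $(0,1]$. The expression inside the outer bracket of (A.5) is thus $W+c\vartheta Z_k$, where $\vartheta\in[0,1]$ depends only on $Z_k$ and $C$.

It follows that $|\xi_j|\le\max\{|W|,|Z_j|\}$ for all boxes at once. Since $\mathrm{Var}(W)\le\Sigma_{jj}$, a union bound gives the factor $2$.

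For a nonrandom box, condition on $Z_k$. Because $\Pr\{|W+y|>t\}$ is nondecreasing in $|y|$, we obtain

$$
\Pr\{|\xi_j|>t\}\le\Pr\{|W+c\vartheta Z_k|>t\}\le\Pr\{|Z_j|>t\}.\qquad∎
$$
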